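# Dense Random Linear Causal Models with Arbitrary Confounding Take log log\* n Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many controlled experiments are needed to discover a causal graph when hidden confounders may act on all $n$ variables. We study linear acyclic models with generic weights and arbitrarily dependent noise, and assume that each experiment reveals its exact distribution. The standard designs for this problem use $\Theta(\log n)$ experiments.

We prove that for an Erdős–Rényi causal graph of constant density $0<p<1$, the optimal expected number of adaptive experiments is $\log_2\log^*n\pm O(1)$, where $\log^*$ is the iterated logarithm. The same holds when an adversary chooses the causal order and the probability of each arc, as long as these probabilities stay bounded away from 0 and 1.

We also give a randomized design for arbitrary acyclic graphs. It uses $O(\log\tau)$ experiments in expectation, where $\tau$ measures how many variables have nearly the same direct causes. This is $O(\log\log n)$ when $\tau$ is polylogarithmic. Our bounds count experiments only; we do not bound sample size or running time.

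## 1 Introduction

Suppose the causal relations among $n$ observed variables form an unknown directed acyclic graph (DAG) $G$. An experiment randomizes some of the variables and observes the rest. Without hidden confounders, the number of experiments needed to find $G$ is well understood. Deterministic designs need about $\log n$ in the worst case [2, 3]. Hu, Li and Vetta [1] showed that randomized designs need only $O(\log\log n)$, and that $O(1)$ suffice in expectation for a dense random graph. Katz et al. [4] refined the average-case analysis.

These savings rely on the observational data, which give the skeleton of $G$ and, for a dense random graph, almost all of its orientations. A main reason to experiment, however, is that the observational data may be confounded. With latent variables, Kocaoglu, Shanmugam and Bareinboim [5] recover the arcs of a nonparametric model of degree $d$ using $O(d\log^2n)$ experiments; see also Addanki et al. [6].

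For linear models, Eberhardt, Hoyer and Scheines [7] and Hyttinen, Eberhardt and Hoyer [8] showed that the *pair condition* is sufficient and, in the worst case, necessary. It requires that for every ordered pair $(u,v)$, some experiment intervenes on $u$ but not on $v$. This takes $\Theta(\log n)$ experiments [9]. To our knowledge, no sublogarithmic bound was known for dense graphs under unrestricted confounding, even on average.

### 1.1 Our Results

We consider linear acyclic models with generic weights, a condition that excludes a set of measure zero on each graph. The noise terms may depend on one another in any way, so the observational data say nothing about $G$. Even so, a typical dense graph takes very few experiments.

Our main result (Theorem 4.1) concerns graphs whose forward arcs appear independently, each with its own probability in $[\varepsilon,1-\varepsilon]$. For a designer who knows $\varepsilon$, the optimal expected number of experiments is
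$$\log\log^*n\ \pm\ O(\log(1/\varepsilon)).$$
The lower bound holds for almost all weights, even if the designer knows $G$ and only has to confirm it. So the constant bound of [1] fails under confounding, but only by an extremely slowly growing function. For the Erdős–Rényi model we obtain the optimal order at every density between $1/n$ and $1-1/n$. Adaptivity is essential: a design fixed in advance needs $\log n-O(1)$ experiments to succeed with constant probability.

Our second result (Theorem 3.1) applies to every DAG. It gives a bound of $O(\log\tau)$ expected experiments, where $\tau-1$ is the size of the largest *crowd*, a set of variables with nearly equal parent sets. Thus a logarithmic number of experiments can be necessary only when there is a crowd of polynomial size. Graphs of bounded in-degree always have such crowds, so this result is useful for denser graphs.

Both designs return the correct graph and weights on every generic model. Randomness affects only the number of experiments. As in [1], we assume exact distributions and do not charge for computation.

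The proofs treat an experiment as a query for the span of some rows of a matrix, and use the zeros of the matrix to recover the rows. Related uses of sparsity appear in instrumental variable regression (Pfister and Peters [10]) and dictionary learning (Spielman, Wang and Wright [11]). Rank and matroid methods have also been applied to observational non-Gaussian models with latent variables [12, 13]. Our main tool is the classical uniqueness theorem for maximal presentations of transversal matroids [15, 16, 17]. We also adapt the argument from [1] that a random experiment leaves only short runs.

## 2 Background

Logarithms have base 2, $n\ge4$, and $[m]=\{1,\dots,m\}$. The number of times the logarithm must be applied to $n$ to reach a value at most 1 is $\log^*n$.

The parent set of $v$ is $\mathrm{Pa}(v)$. We write $N[v]=\mathrm{Pa}(v)\cup\{v\}$ and $N[Z]=\bigcup_{z\in Z}N[z]$. A vertex counts as its own ancestor and descendant; its other ancestors are *proper*.

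### 2.1 Linear Models with Confounding

A model on a DAG $G$ with vertex set $V$ consists of equations
$$X_v=\sum_{u\in \mathrm{Pa}(v)}b_{vu}X_u+e_v\qquad(v\in V),$$
with nonzero weights $b_{vu}$. The noise vector $e$ has finite mean and an otherwise arbitrary, unknown joint law. We write the system as $AX=e$. Row $a_v$ of $A$ has support $N[v]$, and its entry in column $v$ is 1.

We call $A$ *generic* if every square submatrix whose nonzero entries contain a perfect matching is nonsingular. This is the matching property of Hoffman and McCormick [14], and it plays the role of faithfulness. It holds for almost all weights on every DAG. Indeed, such a determinant is a nonzero polynomial when the diagonal entries are also variables. It is homogeneous in each row, so it stays nonzero when the diagonal is set to 1.

### 2.2 Experimental Design

An experiment chooses a set $U$ of *free* variables, which keep their equations. The variables in $S=V\setminus U$ are set to independent standard normal values, independent of $e$. The designer learns the resulting law of $X$. Let
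$$W(U)=\mathrm{span}\{a_v:v\in U\}.$$

**Lemma 2.1.** *An experiment with free set $U$ reveals $W(U)$. Conversely, suppose the matrix $A'$ of another acyclic model has the same spaces $W(U)$ for all experiments performed. Then $A'$, with noise $A'A^{-1}e$, gives the same distributions in these experiments and in the observational setting.*

*Proof.* By acyclicity, $A_{UU}$ has determinant 1. Hence
$$X_U=TX_S+A_{UU}^{-1}e_U,\qquad T=-A_{UU}^{-1}A_{US}.$$
The conditional mean of $X_U$ given $X_S$ determines $T$, and the rows of $(I\ \ {-T})$ span $W(U)$.

For the converse, $A'_{UV}=RA_{UV}$ for some invertible $R$. The new noise on $U$ is then $Re_U$, so the two systems of equations for $X_U$ are equivalent. The observational setting is the case $U=V$. □

Call a generic acyclic matrix *consistent* if it has the observed spaces $W(U)$. The experiments *identify* the model if $A$ is the only consistent matrix. A design chooses experiments adaptively and stops once they identify the model.

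We use two further facts. First, $W(U)$ determines $T$, since it has only one basis that is the identity on the columns $U$. By Cramer's rule, $T_{vx}$ is, up to sign, the minor of $A$ with rows $U$ and columns $(U\setminus\{v\})\cup\{x\}$. This submatrix has a perfect matching exactly when there is a directed path from $x$ to $v$ through $U$. So for generic $A$,
$$T_{vx}\ne0\iff G\text{ has a directed path from }x\text{ to }v\text{ whose vertices after }x\text{ lie in }U.\tag{1}$$

Second, $W(U)\cap W(U')=W(U\cap U')$, because the rows of $A$ are independent. Given a colouring of $V$ with $q$ colours, write the colours in binary. For each bit position and each bit value, free the vertices whose colour has that value in that position. These $2\lceil\log q\rceil$ experiments reveal $W(C)$ for every colour class $C$. We call this *splitting* by the colouring. After several splits, we know $W(C)$ for each class of their common refinement.

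### 2.3 Shadows

The *boundary* of a set $Z$ is $\partial Z=N[Z]\setminus Z$. Its size $\sigma(Z)=|N[Z]|-|Z|$ is a submodular function. So, for $v\in C$, the minimizers of $\sigma$ among the sets $Z$ with $v\in Z\subseteq C$ are closed under union. We call the largest one the *shadow* $Z_C(v)$, and put $M_C(v)=N[Z_C(v)]$.

**Lemma 2.2.** *Let $u,v\in C$.*

*(a) If $u\in Z_C(v)$ and $u\in C'\subseteq C$, then $Z_{C'}(u)\subseteq Z_C(v)$.*

*(b) $u\in Z_C(v)$ if and only if $M_C(u)\subseteq M_C(v)$.*

*(c) Every vertex of $\partial Z_C(v)$ is a proper ancestor of $v$.*

*(d) If $A$ is generic, every vector of $W(C)$ supported in $M_C(v)$ lies in $W(Z_C(v))$.*

*Proof.* Write $Z=Z_C(v)$ and $M=M_C(v)$.

(a) Let $Y=Z_{C'}(u)$. Since $u\in Y\cap Z\subseteq C'$, we have $\sigma(Y\cap Z)\ge\sigma(Y)$. Submodularity gives $\sigma(Y\cup Z)\le\sigma(Z)$, so $Y\subseteq Z$.

(b) One direction follows from (a). For the other, if $N[u]\subseteq M$ and $u\notin Z$, then adding $u$ to $Z$ would decrease $\sigma$.

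(c) Let $Z^-$ consist of the ancestors of $v$ in $Z$. Then $\partial Z^-\subseteq\partial Z$, and minimality forces equality.

(d) For $Y\subseteq C\setminus Z$ we have $|N[Y]\setminus M|-|Y|=\sigma(Z\cup Y)-\sigma(Z)\ge0$. By Hall's theorem and genericity, the rows indexed by $C\setminus Z$ are independent on the columns outside $M$. The rows indexed by $Z$ vanish on those columns. The claim follows. □

The designer does not see the shadows, but can determine the sets $M_C(v)$ without their labels. Recall that a family $(N_i)_{i\in C}$ of subsets of $V$ *presents* the transversal matroid whose independent sets are its partial transversals. A *coloop* is an element whose deletion lowers the rank.

**Theorem 2.3.** (Bondy and Welsh [15]; Mason [16]; Bondy [17]) *Let $(N_i)_{i\in C}$ present a transversal matroid of rank $|C|$ on $V$. Let $M_i$ consist of $N_i$ and the coloops of the restriction of the matroid to $V\setminus N_i$. Then $(M_i)_{i\in C}$ is, up to order, the unique maximal presentation with $|C|$ sets. In particular, the multiset of the $M_i$ depends only on the matroid.* □

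**Corollary 2.4.** *If generic matrices $A$ and $A'$ have the same space $W(C)$, then there is a permutation $\pi$ of $C$ with $M'_C(v)=M_C(\pi(v))$ for all $v\in C$.*

*Proof.* The column matroid of $A_{CV}$ is determined by $W(C)$ and has rank $|C|$. By genericity it is presented by $(N[v])_{v\in C}$. By König's theorem, a set $Y$ has rank
$$\min_{Z\subseteq C}\big(|C|-|Z|+|N[Z]\cap Y|\big).$$
Take $Y=V\setminus N[v]$. Every minimizer contains $v$, and for sets containing $v$ the expression equals $|C|-|N[v]|+\sigma(Z)$. Deleting $y\in Y$ lowers the rank exactly when $y\in N[Z]$ for some minimizer $Z$. So the coloops of the restriction to $Y$ form the set $M_C(v)\setminus N[v]$. Now apply Theorem 2.3 to both matrices. □

### 2.4 Replacing the Pair Condition

Given some experiments, let $C(v)$ be the intersection of the free sets that contain $v$, or $V$ if there are none. The pair condition says that $C(v)=\{v\}$ for every $v$. It is enough that the shadows are singletons.

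**Theorem 2.5.** *If $A$ is generic and $Z_{C(v)}(v)=\{v\}$ for every $v$, then the experiments identify the model.*

*Proof.* Let $A'$ be consistent and fix $v$. The two matrices have the same space $W(C(v))$, and $M_{C(v)}(v)=N[v]$. By Corollary 2.4, some row $a'_{\rho(v)}$ with $\rho(v)\in C(v)$ is supported in $N[v]$. By Lemma 2.2(d), it is a nonzero multiple of $a_v$.

The rows of $A$ are independent, so $\rho$ is a permutation of $V$. Also $\rho(v)\in N[v]$ for all $v$, so acyclicity forces $\rho$ to be the identity. Both matrices have unit diagonal, and hence $A'=A$. □

Some pairs do have to be separated.

**Lemma 2.6.** *For every DAG $G$ and almost all weights, the following holds. Suppose $u\ne v$ and $\mathrm{Pa}(u)\subseteq \mathrm{Pa}(v)$. Unless some experiment intervenes on $u$ and leaves $v$ free, there is a consistent model with a different graph. Consequently, if $h$ vertices have nested parent sets, then at least $\log h$ experiments are needed to determine $G$.*

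*Proof.* The inclusion implies that $v$ is not an ancestor of $u$. So the graphs $G^-$ and $G^+$, which agree with $G$ except that the arc $uv$ is absent or present respectively, are both acyclic.

Given weights on $G^-$ and a real number $s$, replace $a_v$ by $a_v-sa_u$. This is a bijection from such pairs onto the weight vectors of $G^+$ (allowing zero entries), and its Jacobian determinant is 1. So, outside a null set, the matrices on both sides are generic with graphs $G^-$ and $G^+$. By Fubini's theorem, almost every model on either graph has a generic partner on the other. If every free set that contains $v$ also contains $u$, the partners have the same spaces $W(U)$.

There are finitely many pairs $(u,v)$, so one null set covers them all. Finally, $h$ vertices with nested parent sets must have distinct intervention patterns, and $k$ experiments provide only $2^k$ patterns. □

For example, the empty graph and the complete DAG both need $\log n$ experiments.

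## 3 Randomized Experimental Design for Arbitrary Graphs

For $k\ge2$, a *$k$-crowd* is a set of $k$ vertices, any two of which satisfy
$$|\mathrm{Pa}(u)\,\triangle\,\mathrm{Pa}(v)|\ \le\ \frac{\max(|\mathrm{Pa}(u)|,|\mathrm{Pa}(v)|)}{k}+\log_kn .$$
Let $\tau(G)$ be the least $k\ge2$ for which $G$ has no $k$-crowd. If $k^k\le n$, the first $k$ vertices in a causal order form a $k$-crowd. Hence $\tau^\tau>n$, and $\log\log n=O(\log\tau)$.

**Theorem 3.1.** *There is a randomized design, given only $n$, that identifies every generic model on every DAG $G$ using $O(\log\tau(G))$ experiments in expectation.*

### 3.1 The Upper Bound

By Lemma 2.2, the relation $u\in Z_C(v)$ is a preorder on $C$. The *height* of a partition of $V$ is the largest number of vertices in a chain of this preorder, over all classes $C$. Refining the partition cannot increase its height, by Lemma 2.2(a). The designer can determine the height of the current partition, by Lemma 2.2(b) and Corollary 2.4.

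We first show that a random partition has small height.

**Lemma 3.2.** *Suppose $G$ has no $k$-crowd. Colour the vertices independently and uniformly with $k^{14}$ colours. With probability at least $1-1/n$, the resulting partition has height at most $3k^2\log n$.*

*Proof.* Put $d_v=|\mathrm{Pa}(v)|$ and $s_v=d_v/(8k)+\frac14\log_kn$. Let $j=\lfloor s_v\rfloor+1$. The probability that more than $s_v$ parents of $v$ share its colour is at most
$$\Big(\frac{ed_v}{jk^{14}}\Big)^j\le(8e\,k^{-13})^j\le k^{-8j}\le n^{-2}.$$
Assume this happens for no $v$.

Take a chain in a class $C$. For each of its vertices put $P_v=M_C(v)\setminus C$. These sets are nested. Moreover,
$$\mathrm{Pa}(v)\setminus C\subseteq P_v\qquad\text{and}\qquad|P_v|\le\sigma(Z_C(v))\le\sigma(\{v\})=d_v.$$
It follows that $|\mathrm{Pa}(v)\triangle P_v|\le2s_v$.

Group the vertices of the chain by $|P_v|$, with one group for zero and one for each interval between consecutive powers of $1+1/(2k)$. There are at most $2+2k\log n$ groups. For $u$ and $v$ in the same group, with $d=\max(d_u,d_v)$,
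$$|\mathrm{Pa}(u)\triangle \mathrm{Pa}(v)|\le2s_u+\frac d{2k}+2s_v\le\frac dk+\log_kn.$$
So each group has fewer than $k$ vertices, and the bound follows. □

If we knew the preorder, we could split each class into antichains and apply Theorem 2.5. The obstacle is the unknown permutation in Corollary 2.4.

To control it, form a digraph $D_C$ on $C$ with an arc $uv$ whenever $u\in M_C(v)$. It contains every arc of $G$ within $C$. Call its strongly connected components *blocks*. By Lemma 2.2(a), refining the partition refines the blocks. A *root* of a block is a member with no proper ancestor in that block. Here and below, ancestry refers to $G$.

**Lemma 3.3.** *Let $C$ be a class of the current partition, which has height at most $h$, and let $K$ be a block of $C$.*

*(a) All consistent matrices have the same blocks, and the permutation of Corollary 2.4 maps each block to itself.*

*(b) $K$ has at most $h$ roots.*

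*(c) Every directed path of $G$ with both ends in $K$ lies in $K$.*

*Proof.* (a) Since $v\in M'_C(v)=M_C(\pi(v))$, the digraph $D_C$ has an arc from $v$ to $\pi(v)$. Thus each cycle of $\pi$ lies in a block. An arc $uv$ of $D'_C$ gives an arc of $D_C$ from $u$ to $\pi(v)$, which lies in the block of $v$. So reachability in $D'_C$ implies reachability in $D_C$. The converse holds by symmetry.

(b) Let $r$ be a root. Suppose $uw$ is an arc of $D_C$ within $K$, and $w\in Z_C(r)$. Then $u\in M_C(w)\subseteq M_C(r)$. As $u$ is not a proper ancestor of $r$, Lemma 2.2(c) gives $u\in Z_C(r)$. By strong connectivity, $K\subseteq Z_C(r)$. Hence the roots form a chain.

(c) Choose a root $r$ that is an ancestor of the first vertex of the path. The last vertex lies in $Z_C(r)$, and by Lemma 2.2(c) no vertex of the path lies in $\partial Z_C(r)$. Walking backwards, we find that the whole path lies in $Z_C(r)\subseteq C$. It is therefore a path of $D_C$ between two vertices of $K$, and so it lies in $K$. □

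**Lemma 3.4.** *If the current partition has height $h$, then $O(\log h+\log\log n)$ further experiments, in expectation, identify the model.*

*Proof.* Put $L=\lceil3\log n\rceil$ and $m=hL$. The first three steps make the blocks small, and the last two complete the identification.

**Step 1: few ancestors.** Split by independent fair bits. For a pair $u,v$, consider the set of all vertices on directed paths from $u$ to $v$. If it has more than $L$ elements, it is monochromatic with probability at most $2^{-L}\le n^{-3}$. So with probability at least $1-1/n$, every monochromatic set of this form has at most $L$ elements. Assume this holds.

Call the present blocks the *old blocks*. Every ancestor of $v$ in its old block lies on a path from a root to $v$. By Lemma 3.3(b,c), there are at most $m$ such ancestors. Let $\mathrm{De}(u)$ be the set of descendants of $u$ in its old block.

**Step 2: few children.** Split by fresh fair bits. For $x$ and $v$ in the same old block with different new bits, write $x\Rightarrow v$ if $T_{vx}\ne0$, where the free set is the current class of $v$. Let $g(u)$ be the number of vertices reachable from $u$ under $\Rightarrow$, including $u$. The designer knows $g$, and $g(u)\le|\mathrm{De}(u)|$ by (1).

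Suppose $y$ is a child of $u$ in the same old block, with a different bit. Then every $z\in \mathrm{De}(y)$ is reachable from $u$. To see this, take a path from $u$ to $z$ that begins with the arc $uy$. It stays in the old block. Cut it into maximal runs of equal bits. By (1), the last vertex of each run is related by $\Rightarrow$ to the last vertex of the next.

For $0\le j\le\log n$, let $Y_{u,j}$ be the set of children $y$ of $u$ in its old block with $|\mathrm{De}(y)|\ge2^j$. This set does not depend on the new bits. If $|Y_{u,j}|\ge8m$, then by Hoeffding's inequality at least $2m$ of its members have a different bit from $u$, except with probability $e^{-m}$. Each vertex lies in at most $m$ of the sets $\mathrm{De}(y)$, so in this case
$$g(u)\ge 2m\cdot2^j/m=2^{j+1}.$$
With probability $1-O(1/n)$ this implication holds for all $u$ and $j$. Assume it does.

Now split by the value $\lfloor\log g(u)\rfloor$. If $u$ has value $j$, then $|Y_{u,j}|<8m$, and every child of $u$ in its old block with value $j$ belongs to $Y_{u,j}$. So $u$ has fewer than $8m$ children that share both its old block and its current class.

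**Step 3: small blocks.** Split by a uniformly random colouring with $64m$ colours. Starting from a vertex $u$, explore the vertices reachable by directed paths within its old block and its new class, revealing colours as needed. To find $L$ vertices besides $u$, we need $L$ of the first $8mL$ vertices examined to have the colour of $u$. This has probability at most
$$\binom{8mL}{L}(64m)^{-L}\le(e/8)^L\le n^{-3}.$$
Assume it happens for no $u$. By Lemma 3.3(b,c), every current block then has at most $hL$ vertices.

**Step 4: singleton blocks.** Split by a colouring that gives distinct colours to the vertices of each block, using as many colours as the largest block has vertices. All blocks are now singletons. By Lemma 3.3(a), the designer knows $M_C(v)$ for each individual $v$, and so knows the preorder.

**Step 5: singleton shadows.** Order equivalent vertices arbitrarily, and colour each vertex by the length of the longest chain ending at it. This uses at most $h$ colours, and distinct comparable vertices get different colours. Split by this colouring. By Lemma 2.2(a), all shadows are now singletons, so Theorem 2.5 applies.

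Steps 4 and 5 always identify the model. With probability $1-O(1/n)$ the total cost is $O(\log(hL))$, and it is always $O(\log n)$. □

*Proof of Theorem 3.1.* For $k=2,4,16,\dots$, squaring each time, split by a random colouring with $k^{14}$ colours. Stop as soon as the height is at most $3k^2\log n$, and then apply Lemma 3.4.

A subset of a crowd with at least two elements is again a crowd, so $G$ has no $k$-crowd for any $k\ge\tau$. The first $k\ge\tau$ in the sequence is at most $\tau^2$. By Lemma 3.2, we have stopped by then with probability at least $1-1/n$. In any case we stop once $k\ge n$, after $O(\log n)$ experiments. The expected total is $O(\log\tau+\log\log n)=O(\log\tau)$. □

### 3.2 A Matching Lower Bound

The dependence on $\tau$ cannot be improved in general.

**Lemma 3.5.** *For $\log n\le k\le n$, there is a DAG on $n$ vertices with $\tau=O(k)$ that needs at least $\log k$ experiments for almost all weights.*

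*Proof.* Let vertices $1,\dots,k$ have no parents. Lemma 2.6 gives the lower bound. For $v>k$, choose $\mathrm{Pa}(v)$ independently and uniformly among the subsets of $[v-1]$.

Put $k_0=\max(k,c\log n)$ for a large constant $c$. By Chernoff's bound, with positive probability $|\mathrm{Pa}(u)\triangle \mathrm{Pa}(v)|>v/3$ for all $u<v$ with $v>k_0$. For such $v$ we have $v/3>v/6+\log n$. So every crowd of at least six vertices lies among the first $k_0$, and $\tau=O(k)$. □

## 4 Random Causal Graphs

Let $0<\varepsilon\le\frac12$. An *$\varepsilon$-random DAG* is generated as follows. An adversary orders the vertices and chooses a probability $p_{uv}\in[\varepsilon,1-\varepsilon]$ for each pair with $u$ before $v$. Each arc $uv$ is then included independently with probability $p_{uv}$. The designer knows only $n$ and $\varepsilon$. In the analysis we name the vertices $1,\dots,n$ in the hidden order.

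The Erdős–Rényi model $C_{n,p}$ of [1] is the case where the order is uniformly random and every $p_{uv}$ equals $p$.

**Theorem 4.1.** *Let $G$ be an $\varepsilon$-random DAG.*

*(a) There is a randomized design that identifies every generic model on every DAG, and that uses at most $\log\log^*n+O(\log(1/\varepsilon))$ experiments in expectation on $G$, for any choice of generic weights.*

*(b) Suppose that, given $G$, the weights are drawn from a density. Then the smallest family of experiments that determines $G$ has expected size at least $\log\log^*n-O(\log(1/\varepsilon))$.*

The iterated logarithm arises as follows. Among exponentially many vertices after the first $m$, one is likely to have all of $[m]$ as parents. Repeating this gives a chain of order $\log^*n$ nested parent sets, which the experiments must separate. The upper bound shows that this is essentially the only obstacle.

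### 4.1 The Upper Bound

*Proof of Theorem 4.1(a).* Put $\delta=\varepsilon^2$. The design has three phases.

**Phase 1.** Split by a uniformly random colouring with $\lceil16/\delta\rceil$ colours. Let $r(v)$ be the number of vertices $x$ with $T_{vx}\ne0$, where the free set is the colour class of $v$. By (1), $r(v)<v$, and $r(v)$ is at least the number of parents of $v$ with a different colour. We use $r(v)$ as a rough estimate of the position of $v$.

**Phase 2.** Let $t_0=64$ and $t_{i+1}=2^{\sqrt{t_i}}$. The *layer* $\lambda(v)$ is the least $i$ with $r(v)<t_i$. The numbers $s_i=\sqrt{t_i}/4$ satisfy $s_0=2$ and $s_{i+1}=2^{2s_i-2}\ge2^{s_i}$, so $0\le\lambda(v)\le\log^*n$.

For each bit position, run one experiment that frees the vertices whose layer has a 1 in that position. This takes $\lceil\log(1+\log^*n)\rceil$ experiments. From now on,
$$u\in C(v)\ \Longrightarrow\ u\text{ has the same Phase 1 colour as }v\text{, and }\lambda(u)\ge\lambda(v).\tag{2}$$

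**Phase 3.** For $j=1,2,\dots$, give the $2^{2^j}$ vertices with the smallest values of $r$ distinct colours, breaking ties arbitrarily. Give all other vertices one further colour, and split. Stop when the model is identified.

Eventually all classes are singletons, so the design is correct on every generic model. It remains to bound the cost of Phase 3. In the rest of the proof, "colour" refers to Phase 1.

**Bad vertices.** Call a vertex $m$ *bad* if one of the following holds.

1. Fewer than $\varepsilon m/4$ parents of $m$ have a colour different from that of $m$.
2. More than $\delta m/4$ vertices of $[m]$ have the colour of $m$.
3. For some vertex $w$ with $m<w\le(4/\varepsilon)2^{\sqrt m}$, one of the sets $\mathrm{Pa}(m)\setminus \mathrm{Pa}(w)$ and $\mathrm{Pa}(w)\setminus \mathrm{Pa}(m)$ has fewer than $\delta m/2$ elements in $[m-1]$.

Given the colour of $m$, each count is a sum of independent indicators. Suppose $m\ge8/\delta$. The mean in the first condition is at least $\varepsilon m/2$. The mean in the second, excluding $m$ itself, is at most $\delta m/16$. Each mean in the third is at least $3\delta m/4$. Chernoff's bound gives
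$$\Pr(m\text{ is bad})\le\Big(2+\frac8\varepsilon\,2^{\sqrt m}\Big)e^{-\delta m/48}.$$
This is at most $e^{-\delta m/100}$ for $m\ge m_0=\lceil c\,\varepsilon^{-4}\rceil$, where $c$ is a large absolute constant.

Let $m^*$ be the maximum of $m_0$ and all bad vertices. Then
$$\mathbb E\,m^*\le m_0+\sum_{m\ge1}m\,e^{-\delta m/100}=O(\varepsilon^{-4}).\tag{3}$$
Every vertex $v>m^*$ has $r(v)\ge\varepsilon v/4\ge64$, and therefore $\lambda(v)\ge1$.

Every vertex $v\le m^*$ has $r(v)<m^*$, and at most $4m^*/\varepsilon$ vertices have $r(v)<m^*$. So once Phase 3 has completed a round with $2^{2^j}\ge4m^*/\varepsilon$, every vertex $v\le m^*$ forms a class of its own. We claim that all shadows are then singletons.

**The shadows.** If $v\le m^*$, then $C(v)=\{v\}$. So let $v>m^*$. All vertices of $C(v)$ exceed $m^*$, and none of them is bad. Suppose that $Z=Z_{C(v)}(v)$ is larger than $\{v\}$.

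First suppose that $Y=Z\cap[v-1]$ is nonempty. The boundary of $Y\cup\{v\}=Z\cap[v]$ is contained in $\partial Z$. Hence $\sigma(Y\cup\{v\})\le\sigma(Z)\le\sigma(\{v\})$, which says that
$$|N[Y]\setminus N[v]|\le|Y|.\tag{4}$$
Let $z=\max Y$. By (2), $\lambda(z)\ge\lambda(v)$, so $t_{\lambda(v)-1}\le r(z)<z$. Therefore
$$\varepsilon v/4\le r(v)<t_{\lambda(v)}\le2^{\sqrt z}.$$
Thus $w=v$ lies in the range of the third condition for $m=z$. Since $z$ is not bad,
$$|N[Y]\setminus N[v]|\ge|\mathrm{Pa}(z)\setminus \mathrm{Pa}(v)|\ge\delta z/2.$$
All of $Y$ has the colour of $z$, so the second condition gives $|Y|\le\delta z/4$. This contradicts (4).

Hence $v$ is the first vertex of $Z$. Then $\mathrm{Pa}(v)\subseteq\partial Z$, and minimality gives $\partial Z=\mathrm{Pa}(v)$. The second vertex $z$ of $Z$ therefore satisfies $\mathrm{Pa}(z)\subseteq N[v]$. If $z\le(4/\varepsilon)2^{\sqrt v}$, the third condition makes $v$ bad. Otherwise,
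$$|\mathrm{Pa}(z)|\ge\varepsilon z/4>2^{\sqrt v}\ge v\ge|N[v]|.$$
Both cases are impossible, which proves the claim.

By Theorem 2.5 the model is now identified. Round $j$ costs $O(2^j)$ experiments, so Phase 3 costs $O(\log(m^*/\varepsilon))$ in total. By (3) and Jensen's inequality, its expected cost is $O(\log(1/\varepsilon))$. Phase 1 obeys the same bound, and Phase 2 costs $\log\log^*n+O(1)$. □

### 4.2 A Matching Lower Bound

*Proof of Theorem 4.1(b).* The claim is trivial if $1/\varepsilon>\log^*n$ or if $n$ is bounded. So assume that $n$ is large and $1/\varepsilon\le\log^*n$. Define
$$n_0=4\log^*n,\qquad n_{i+1}=n_i+\lceil\varepsilon^{-2n_i}\rceil,$$
and let $h$ be the largest index with $n_h\le n$.

Since $n_i\ge\max(8,1/\varepsilon)$, we have $n_{i+1}\le n_i+n_i^{2n_i}\le2^{2^{n_i}}$. Therefore $\log^*n\le\log^*n_0+2(h+1)$, which gives $\log h\ge\log\log^*n-O(1)$.

Fix $i<h$. Each vertex in $(n_i,n_{i+1}]$ has all of $[n_i]$ as parents with probability at least $\varepsilon^{n_i}$, independently of the others. The probability that none does is at most $\exp(-\varepsilon^{-n_i})\le2^{-n_i}$. So with probability at least $1-2^{1-n_0}$, there is such a vertex $v_i$ for every $i<h$. For $i<j$,
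$$\mathrm{Pa}(v_i)\subseteq[n_{i+1}]\subseteq \mathrm{Pa}(v_j).$$
By Lemma 2.6, at least $\log h$ experiments are then needed almost surely. The expectation is at least $(1-2^{1-n_0})\log h\ge\log\log^*n-O(1)$. □

For Erdős–Rényi graphs, the dependence on $\varepsilon$ is also tight.

**Corollary 4.2.** *Let $\varepsilon=\min(p,1-p)\ge1/n$, and draw the weights on $C_{n,p}$ from a density. The optimal expected number of experiments to identify the model is $\Theta(\log(1/\varepsilon)+\log\log^*n)$. For fixed $p$ it is $\log\log^*n\pm O(1)$.*

*Proof.* By Theorem 4.1, it suffices to prove a lower bound of $\Omega(\log(1/\varepsilon))$. Let $m=\lfloor\varepsilon^{-1/2}\rfloor$. With probability at least $1-\varepsilon\binom m2\ge\frac12$, the first $m$ vertices span either no arcs or all possible arcs. In both cases their parent sets are nested, so $\log m$ experiments are needed. Also, one experiment is always needed, because $\mathrm{Pa}(1)\subseteq \mathrm{Pa}(2)$. □

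### 4.3 One Round versus Two

The entire saving comes from a single opportunity to adapt.

**Theorem 4.3.** *Fix $0<p<1$, and draw the weights on $C_{n,p}$ from a density.*

*(a) Any $k$ experiments chosen in advance, possibly at random, identify the model with probability at most $2^k/n$.*

*(b) For $0<\eta\le\frac14$, two rounds with a total of $\log\log^*n+O(\log\log(1/\eta))$ experiments identify the model with probability at least $1-\eta$. The implied constant depends on $p$.*

*Proof.* (a) The first vertex of the hidden order has no parents. By Lemma 2.6, its intervention pattern must differ from that of every other vertex. At most $2^k$ vertices have this property, and the first vertex is uniformly random.

(b) By the tail bound on bad vertices, $m^*\le m_1$ with probability at least $1-\eta$, for some $m_1=O(\log(1/\eta))$. Run Phase 1 as the first round. The experiments of Phases 2 and 3 depend only on the values $r(v)$. So the second round can contain Phase 2, together with Phase 3 up to the first $j$ with $2^{2^j}\ge4m_1/\varepsilon$, where $\varepsilon=\min(p,1-p)$. □
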